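# Sharp High-Accuracy Trade-offs between Estimation Error, Order and Back-action for Direct Coupling Coherent Quantum Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subject of this paper is a quantum harmonic oscillator, with a positive definite energy matrix and a faithful Gaussian initial state, coupled to a coherent quantum observer by an interaction linear in the plant variables. For a fixed discounting horizon $\tau$, we find how the least discounted mean square estimation error depends on a large bound $r$ on the discounted mean square back-action.

Suppose full-rank output matrices are prescribed and auxiliary modes may be added. For linear observers of sufficiently large order $\nu$, the excess of the least error over its Heisenberg bound has exact order $\nu^{-1}+r^{-1/2}$ if the commutation matrix of the error is nonsingular, and $\nu^{-1}+r^{-1/3}$ otherwise. If the order, output matrix and initial state of a linear observer are all free, the least error $\mathcal E$ obeys a cubic law: $\tau^2r\mathcal E^3$ converges to a constant given by an extremal problem. We compute this constant for commuting target variables and covariance-weighted back-action.

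Over all observers, linear or not, the excess error has exact order $r^{-1}$ in the nonsingular case and is asymptotic to an explicit multiple of $r^{-1}\ln^2r$ otherwise. Consequently, as the back-action penalty vanishes, linear observers of every order miss the optimal excess cost by an unbounded factor.

## 1. Introduction

Coherent quantum control and filtering [1–3] seek a quantum system which regulates or tracks another one without measurements. The performance criteria resemble those of linear quadratic Gaussian control. However, the Hamiltonian structure of quantum dynamics couples the design parameters, and the classical solutions do not carry over.

Direct coupling observers, introduced by Petersen [4, 5], form a closed oscillator together with the plant. The interaction which informs such an observer also exerts a force on the plant. Vladimirov and Petersen [6, 7] turned this conflict into a coherent quantum filtering (CQF) problem of minimizing $\mathcal E+\lambda\mathcal D$. Here, $\mathcal E$ and $\mathcal D$ are discounted mean squares of the estimation error and of the force. They obtained stationarity conditions, a lower bound for $\mathcal E$ under a small-gain assumption, and weak-coupling asymptotics for a subclass of observers.

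These results leave open how accurate an observer can be, and what order and back-action a given accuracy requires. They also leave open whether linear observers suffice. For a related field-coupled problem, Vladimirov [8] raised this question and proved that stationary linear observers remain stationary under a class of nonlinear variations.

We answer these questions in the regime of high accuracy, in the spirit of the classical theory of maximally achievable accuracy [9]. The plant has a positive definite energy matrix and a faithful Gaussian state, the coupling is linear in its variables, and $\tau$ is fixed. Let the output matrices be prescribed and of full rank, and allow auxiliary modes. The commutation matrix $\widehat\Theta$ of the error then imposes a Heisenberg lower bound on $\mathcal E$. For large $\nu$ and $r$, the least excess over this bound subject to $\mathcal D\le r$ is as follows, with an explicit constant $\varsigma$.

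| | linear observers of order at most $\nu$ | all observers |
|---|---|---|
| $\det\widehat\Theta\ne0$ | $\asymp\ \nu^{-1}+r^{-1/2}$ | $\asymp\ r^{-1}$ |
| $\det\widehat\Theta=0$ | $\asymp\ \nu^{-1}+r^{-1/3}$ | $\sim\ \varsigma^2\ln^2r/(16\tau^2r)$ |

When the whole linear observer is free, we also identify the limit of $\tau^2r\mathcal E^3$. For commuting targets and covariance weighting, it is $\pi^2/48$ times an explicit function of the target covariance. The observers which attain these rates have Hamiltonians unbounded below, as the admissibility condition of [7] permits. We show that this is unavoidable for linear observers.

Several ingredients come from earlier work. Spectral uncertainty relations between imprecision and back-action are known for stationary measurements [10, 11], and Lemma 5 is a nonstationary version of them. The constructions extend the autonomous error dynamics of [7] and use frequency combs [12], negative-mass replicas [13] and Howland's clock [14]. The extra noise for noncommuting targets is of the Arthurs–Kelly and Holevo type [15, 16]. Quantum limits for tracking classical signals [17, 18] concern a different problem, since our targets are operators of the disturbed plant.

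The remaining sections are arranged as follows. Section 2 describes the plant and the observers. Section 3 derives constraints on linear observers. Section 4 finds their optimal rates for a prescribed output. Section 5 proves the cubic law, and Section 6 evaluates its constant. Section 7 treats nonlinear observers. Section 8 concludes.

## 2. Quantum plant and directly coupled observers

The plant has a vector $X$ of $n$ self-adjoint variables, a free Hamiltonian $\frac12X^TKX$, and a zero-mean Gaussian initial state $\rho_1$. The variables to be estimated are $S_1X$, where $S_1\in\mathbb R^{p\times n}$ and $p\ge1$. We assume throughout that
$$
[X,X^T]=2i\Theta_1,\quad \det\Theta_1\ne0,\quad K\succ0,\quad \operatorname{rank}S_1=p,\quad \mathbf E(X_0X_0^T)=\Sigma_1+i\Theta_1\succ0. \tag{1}
$$
The last condition says that the state is faithful. Gaussianity is used only for the lower bound in Theorem 4(b).

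An *observer* consists of a Hilbert space with an initial state $\rho_2$, a Hamiltonian $H_2$, and two vectors of self-adjoint operators. These are the force $\eta$, of dimension $n$, and the estimate $\zeta$, of dimension $p$. The composite system starts in $\rho=\rho_1\otimes\rho_2$ and evolves unitarily with the Hamiltonian
$$
H=\tfrac12X^TKX+X^T\eta+H_2 . \tag{2}
$$
The Heisenberg equation of the plant is
$$
\dot X=AX+B\eta,\qquad A:=2\Theta_1K,\qquad B:=2\Theta_1, \tag{3}
$$
and $e^{tA}$ is bounded because $K\succ0$. The only regularity required is that $X(t)\sqrt\rho$, $\eta(t)\sqrt\rho$ and $\zeta(t)\sqrt\rho$ be locally square integrable in the Hilbert–Schmidt norm, and that the integral form of (3) hold on $\sqrt\rho$.

The trace, Frobenius and operator norms are denoted by $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. For a vector $Z$ of operators, $Z^\#$ is the entrywise adjoint, $|Z|_\rho$ is the Hilbert–Schmidt norm of $Z\sqrt\rho$, and
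$$
\|Z\|_\tau^2:=\frac1\tau\int_0^\infty e^{-t/\tau}|Z(t)|_\rho^2\,dt .
$$
The same notation is used for matrix functions, with the Frobenius norm in place of $|\cdot|_\rho$. Second moments are understood as Hilbert–Schmidt inner products, so that
$$
\|\mathbf E(YZ^T)\|_1\le|Y^\#|_\rho\,|Z|_\rho . \tag{4}
$$
Given $\tau>0$ and $\Pi\succ0$, the criteria of [7] are
$$
\mathcal E:=\|E\|_\tau^2,\qquad \mathcal D:=\|\sqrt\Pi\,\eta\|_\tau^2,\qquad E:=S_1X-\zeta . \tag{5}
$$

A *linear observer of order $\nu$* has $\nu$ variables $\xi$ with finite second moments and $[\xi,\xi^T]=2i\Theta_2$, $\det\Theta_2\neq0$. It has $\eta=L\xi$, $\zeta=S_2\xi$ and $H_2=\frac12\xi^TM\xi$, with constant real matrices. The combined vector $\mathcal X=(X,\xi)$ then satisfies $\dot{\mathcal X}=\mathcal A\mathcal X$ and $E=S\mathcal X$, where
$$
\mathcal A:=2\Theta R,\quad \Theta:=\operatorname{diag}(\Theta_1,\Theta_2),\quad R:=\begin{bmatrix}K&L\\L^T&M\end{bmatrix},\quad S:=\begin{bmatrix}S_1&-S_2\end{bmatrix}. \tag{6}
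$$
As in [7], linear observers must be *$\tau$-admissible*, which means that $\mathcal A-\frac1{2\tau}I$ is Hurwitz.

We consider two design problems.

**Free output.** The whole observer is optimized. The infima of $\mathcal E$ subject to $\mathcal D\le r$, over linear observers of all orders and over all observers, are denoted by $\mathcal E_{\rm lin}(r)$ and $\mathcal E_{\rm all}(r)$.

**Prescribed output.** A *register* is given. It consists of $\nu_*$ oscillator variables $\xi_*$ with a nonsingular commutation matrix $\Theta_*$, a state with finite second moments, and a matrix $S_*$ of full row rank $p$. The observer consists of the register and an independently prepared auxiliary system, and $\zeta=S_*\xi_*$. Linear observers without auxiliary modes are those of [7].

In the second problem, the commutation matrix of the error is fixed:
$$
[E,E^T]=2i\widehat\Theta,\qquad \widehat\Theta:=S_1\Theta_1S_1^T+S_*\Theta_*S_*^T . \tag{7}
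$$
After an orthogonal transformation of $E$, we have $\widehat\Theta=\operatorname{diag}(\theta_1J,\dots,\theta_\ell J,0_d)$, where $\theta_j>0$, $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and $d=p-2\ell$. Put $a_j:=E_{2j-1}+iE_{2j}$ and $E'_k:=E_{2\ell+k}$. Then $[a_j,a_j^\dagger]=4\theta_j$ and
$$
|E|_\rho^2=\|\widehat\Theta\|_1+\sum_{j=1}^{\ell}|a_j|_\rho^2+\sum_{k=1}^d|E'_k|_\rho^2 . \tag{8}
$$
Thus the *excess error* $\Delta:=\mathcal E-\|\widehat\Theta\|_1$ is nonnegative. Its infima subject to $\mathcal D\le r$, over linear observers of order at most $\nu$ and over all observers, are denoted by $\Delta_{\rm lin}(\nu,r)$ and $\Delta_{\rm all}(r)$. The value $\nu=\infty$ allows every finite order.

Unless stated otherwise, positive constants $c,C$ depend only on the plant, the register, $\Pi$ and $\tau$, and may change from line to line. The relation $f\asymp g$ means $cg\le f\le Cg$.

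## 3. Hamiltonian constraints on linear observers

For a linear observer, write
$$
E(t)=G(t)X_0+F(t),\qquad \Gamma:=\dot G-GA,\qquad \Lambda(t):=Se^{t\mathcal A}\Theta S^T, \tag{9}
$$
where $F(t)$ is linear in $\xi(0)$ and $G(0)=S_1$. The two terms of $E(t)$ are orthogonal, because $\rho$ is a product state and $\mathbf EX_0=0$. An accurate observer must therefore make $G$ decay quickly. The next two lemmas limit this decay. The first is a matrix form of a classical pointwise bound for exponential sums [19].

**Lemma 1.** *For a linear observer of order $\nu$, any complex matrix $N$ with $n+\nu$ columns, and any real matrix $Q\succeq0$ of order $n+\nu$,*
$$
\|N\sqrt Q\|_1^2\le(n+\nu)\,\|Ne^{t\mathcal A}\sqrt Q\|_\tau^2 . \tag{10}
$$

**Proof.** By continuity, assume $Q\succ0$. The matrix $P:=\frac1\tau\int_0^\infty e^{-t/\tau}e^{t\mathcal A}Qe^{t\mathcal A^T}dt\succ0$ satisfies
$$
\tau(\mathcal AP+P\mathcal A^T)=P-Q.
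$$
Multiply by $P^{-1}$ and take the trace. Since $\operatorname{Tr}\mathcal A=2\operatorname{Tr}(\Theta R)=0$, this gives $\operatorname{Tr}(P^{-1}Q)=n+\nu$. Now (10) follows from $\|N\sqrt Q\|_1\le\|N\sqrt P\|_2\|P^{-1/2}\sqrt Q\|_2$. ∎

**Lemma 2.** *For a linear observer and $s,t\ge0$,*
$$
[E(s+t),\eta(s)^T]=i\Gamma(t),\qquad [E(s+t),E(s)^T]=2i\Lambda(t). \tag{11}
$$
*For $w\in\mathbb C^p$ and $Z:=w^TE$,*
$$
|w^T\Gamma(t)\sqrt\Pi|\le e^{t/2\tau}\big(\|Z\|_\tau+\|Z^\dagger\|_\tau\big)\sqrt{\mathcal D},\qquad \|\Lambda(\pm t)\|_1\le e^{t/2\tau}\mathcal E. \tag{12}
$$
*If $R\succeq0$, then also*
$$
\|(G(t)-S_1)K^{-1/2}\|_2^2\le4t\,e^{t/2\tau}\mathcal E . \tag{13}
$$

**Proof.** Partition $Se^{t\mathcal A}=[G\ \ G_2]$. Differentiation gives $\Gamma=2G_2\Theta_2L^T$, while $[E(t),\eta(0)^T]=2iG_2\Theta_2L^T$. The second commutator in (11) is immediate at $s=0$. Both commutators are scalar matrices, so unitary evolution through time $s$ leaves them unchanged.

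By (4) and (11),
$$
|w^T\Gamma(t)\sqrt\Pi|\le\big(|Z(s+t)|_\rho+|Z(s+t)^\dagger|_\rho\big)\,|\sqrt\Pi\eta(s)|_\rho .
$$
Average over $s$ with the density $e^{-s/\tau}/\tau$. The Cauchy–Schwarz inequality and $\|Z(\cdot+t)\|_\tau\le e^{t/2\tau}\|Z\|_\tau$ give the first bound in (12). The second follows in the same way, using $\Lambda(-t)=-\Lambda(t)^T$.

If $R\succ0$, then $\mathcal A=R^{-1/2}\mathcal J\sqrt R$, where $\mathcal J=2\sqrt R\,\Theta\sqrt R$ is antisymmetric. The matrix $\sqrt R\,[I_n\ \ 0]^TK^{-1/2}$ has orthonormal columns. Hence
$$
\|(G(t)-S_1)K^{-1/2}\|_2^2\le\|SR^{-1/2}(e^{t\mathcal J}-I)\|_2^2=2\operatorname{Tr}\big(S(I-e^{t\mathcal A})R^{-1}S^T\big)=-4\int_0^t\operatorname{Tr}\Lambda(s)\,ds .
$$
The inequality between the outer expressions extends to $R\succeq0$ by continuity. Together with (12), it yields (13). ∎

Since (11) does not depend on $s$, a linear observer which acquires information quickly at the start pays for that speed at all later times.

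## 4. Optimal rates for linear observers with a prescribed output

The following lemma allows the error dynamics to be designed separately from the plant dynamics.

**Lemma 3.** *Append $d$ vacuum modes to the register. There are vectors $\varpi$ and $\chi-X$, of dimensions $d$ and $n$, linear in the variables of the register and these modes, such that*
$$
[E_j,\varpi_k]=i\delta_{j,2\ell+k},\qquad[\varpi,\varpi^T]=0,\qquad[\chi,E^T]=0,\qquad[\chi,\varpi^T]=0. \tag{14}
$$
*Let $H'$ be a quadratic Hamiltonian in $E$, $\varpi$ and further auxiliary variables, with no terms quadratic in $E$. Its coefficients may be piecewise continuous functions of time. Then $H=\frac12\chi^TK\chi+H'$ has the form (2), the variables of $H'$ evolve as under $H'$ alone, and*
$$
\|\eta-S_1^T\partial_EH'\|_\tau\le C\big(1+\|E\|_\tau+\|\varpi\|_\tau\big), \tag{15}
$$
*with $C$ independent of $H'$. If $H'$ is time-independent and has a bounded linear flow, the observer is $\tau$-admissible.*

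**Proof.** The matrix $[E,\xi_*^T]=-2iS_*\Theta_*$ has full row rank. Hence there are $\varpi'$ and $\chi'-X$, linear in $\xi_*$, such that $\varpi'$ and $\chi'$ have the required commutators with $E$. Let $z,y$ be the positions and momenta of the appended modes, with $[z,y^T]=iI_d$. Then (14) holds for
$$
\varpi:=\varpi'+z+\tfrac1{2i}[\varpi',\varpi'^T]\,y,\qquad \chi:=\chi'-i[\chi',\varpi'^T]\,y .
$$

The part of $H$ which is quadratic in $X$ equals $\frac12X^TKX$. Thus (2) holds with $\eta=K(\chi-X)+S_1^T\partial_EH'$. By (14), $\chi$ commutes with all variables of $H'$. These variables therefore evolve under $H'$ alone. Also, $\chi$ has an autonomous linear flow, which conserves $\chi^TK\chi$ and is therefore bounded.

The commutation matrix of $(E,\varpi)$ is nonsingular. Consequently, each entry of $(X,\xi_*,z,y)$ is the sum of a linear function of $(E,\varpi)$ and a linear variable commuting with $(E,\varpi)$. The time derivative of the latter is a fixed linear function of $\chi$, so it grows at most linearly. This proves (15) and the admissibility. ∎

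**Theorem 1.** *Suppose (1) holds and a register is prescribed. Put $\alpha=\frac12$ if $\det\widehat\Theta\ne0$, and $\alpha=\frac13$ otherwise. There are $\nu_1,r_1$ such that, uniformly in $\nu_1\le\nu\le\infty$ and $r\ge r_1$,*
$$
\Delta_{\rm lin}(\nu,r)\asymp\nu^{-1}+r^{-\alpha}. \tag{16}
$$
*Moreover, every linear observer with this register and $R\succeq0$ has $\Delta\ge c$, whatever its order and back-action.*

**Proof.** *Lower bounds.* We may assume $\Delta\le1\le r$. If $d\ge1$, put $Z=E'_1$ and $\theta=0$. If $d=0$, put $Z=a_1$ and $\theta=\theta_1$. Write $Z=w^TE$ and $f:=w^TG$, so that $f(0)=w^TS_1\ne0$. By (1), (8) and (9),
$$
c\|f\|_\tau^2\le\|Z\|_\tau^2\le\Delta,\qquad \|Z^\dagger\|_\tau^2\le\Delta+4\theta .
$$
Lemma 1, with $N=w^TS$ and $Q=\operatorname{diag}(I_n,0)$, gives $\Delta\ge c/(n+\nu)$.

If $|f|\ge|f(0)|/2$ on $[0,t_0]$ with $t_0\le\tau$, then $\Delta\ge ct_0$. The equation $\dot f=fA+w^T\Gamma$ and (12) give
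$$
|f(t)-f(0)|\le Ct\big(1+\sqrt{(\Delta+\theta)r}\big),\qquad 0\le t\le\tau .
$$
Therefore $\Delta\big(1+\sqrt{(\Delta+\theta)r}\big)\ge c$. This implies $\Delta\ge cr^{-1/2}$ when $\theta>0$, and $\Delta\ge cr^{-1/3}$ when $\theta=0$. If $R\succeq0$, then (13) and $\mathcal E\le\|\widehat\Theta\|_1+1$ allow a constant $t_0$, whence $\Delta\ge c$.

*Upper bound.* For positive $\delta_1,\dots,\delta_d$, the operators
$$
b_j:=\frac{a_j}{2\sqrt{\theta_j}}\quad(j\le\ell),\qquad b_{\ell+k}:=\frac{1}{\sqrt2}\Big(\frac{E'_k}{\sqrt{\delta_k}}+i\sqrt{\delta_k}\,\varpi_k\Big)\quad(k\le d) \tag{17}
$$
are annihilation operators of $\ell+d$ distinct modes. Fix an integer $m\ge1$ and take $\delta_k=1/m$. To each $b_{j,0}:=b_j$, attach vacuum modes $b_{j,1},\dots,b_{j,2m}$, and set
$$
H':=\sum_j\sum_{k,l=0}^{2m}\Omega_{kl}\,b_{j,k}^\dagger b_{j,l},\qquad \Omega_{kl}:=\frac1{(2m+1)\tau}\sum_{q=-m}^mq\,e^{2\pi iq(k-l)/(2m+1)} .
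$$
The matrix $\Omega$ is Hermitian with eigenvalues $q/\tau$, and $\Omega_{00}=0$. Lemma 3 therefore gives an admissible linear observer of order $\nu_*+2d+4m(\ell+d)$.

The attached annihilation operators vanish on $\sqrt\rho$, so
$$
b_j(t)\sqrt\rho=\phi(t)\,b_j(0)\sqrt\rho,\qquad \phi(t):=(e^{-it\Omega})_{00}=\frac1{2m+1}\sum_{q=-m}^me^{-iqt/\tau}.
$$
Parseval's identity on successive periods of length $2\pi\tau$ gives $\|\phi\|_\tau^2\le C/m$ and $\|\dot\phi\|_\tau^2\le Cm$. Also, $|b_j(0)|_\rho^2$ is at most $C$ for $j\le\ell$ and at most $Cm$ for $j>\ell$. Since $2b_{\ell+k}^\dagger b_{\ell+k}+1=mE_k'^2+\varpi_k^2/m$, it follows from (8) that
$$
\Delta\le C/m,\qquad\|\varpi\|_\tau^2\le Cm .
$$

Put $\beta_j:=\sum_{l\ge1}\Omega_{0l}b_{j,l}=i\dot b_j$. Then $\|\beta_j\|_\tau^2\le Cm^2$. The same bound holds for $\beta_j^\dagger$, because $[\beta_j,\beta_j^\dagger]=(\Omega^2)_{00}\le m^2/\tau^2$. The entries of $\partial_EH'$ are combinations of $\beta_j$ and $\beta_j^\dagger$. Their coefficients are bounded if $d=0$ and are $O(\sqrt m)$ otherwise. Hence (15) yields $\mathcal D\le Cm^{1/\alpha}$.

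For large $\nu$ and $r$, both constraints can thus be met with $m\asymp\min(\nu,r^\alpha)$. This proves (16). ∎

**Example 1.** In Example 2 of [7], $n=\nu=2$, $S_1=S_2=S_0$, and the uncoupled error is $46.86$. Apply (10) with $N=S$ and $Q=\operatorname{diag}(\Sigma_1,\Sigma_2)$, using the covariance matrices given there. Every admissible pair $(L,M)$ then satisfies
$$
\mathcal E\ge\tfrac14\Big(\operatorname{Tr}\sqrt{S_0(\Sigma_1+\Sigma_2)S_0^T}\Big)^2>12.87 .
$$
With auxiliary modes, the least error tends to $2|\det S_0|\approx3.64$ at the rate $\nu^{-1}+r^{-1/2}$. ▲

## 5. Cubic law for linear observers with a free output

For a scalar or matrix function $f$ on $[0,\infty)$, define $\|f\|_{\mathcal B}$ as the infimum of the total variations, in the trace norm, of complex matrix measures $\mu$ such that
$$
f(t)=\int_{\mathbb R}e^{i\omega t}\mu(d\omega),\qquad t\ge0 .
$$
This norm dominates $\sup_t\|f(t)\|_1$ and is invariant under rescaling of time. Multiplication by $e^{-\epsilon t}$ does not increase it, since this convolves $\mu$ with a Cauchy distribution. The Fourier transform of the even extension of $f$ shows that $\|f\|_{\mathcal B}\le C(\|f\|_{L^2}+\|\dot f\|_{L^2})$.

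For $g\in L^2([0,\infty),\mathbb R^{p\times n})$, put $W:=\int_0^\infty g^Tg\,dt$ and
$$
\Phi(g):=\operatorname{Tr}(W\Sigma_1)+\|\sqrt W\,\Theta_1\sqrt W\|_1=\inf_V\operatorname{Tr}\big(W(\Sigma_1+V)\big), \tag{18}
$$
where $V$ ranges over real symmetric matrices with $V+i\Theta_1\succeq0$.

The second equality is standard [16]. One direction holds because the trace of a positive semi-definite matrix, or integral operator, dominates the trace norm of its entrywise imaginary part. For $W\succ0$, equality is attained at $V=W^{-1/2}|\sqrt W\Theta_1\sqrt W|W^{-1/2}$, where $|N|=\sqrt{N^TN}$. The singular case follows by using $W+\epsilon I$.

Define
$$
\gamma:=\inf\big\{\Phi(g)\,\|\dot g\sqrt\Pi\|_{\mathcal B}:\ g\in C^1\cap L^2,\ g(0)=S_1\big\}. \tag{19}
$$
The choice $g=e^{-t}S_1$ shows that $\gamma$ is finite. It is positive, because a bound $\beta$ on $\|\dot g\|_2$ forces $\Phi(g)\ge c/\beta$. It does not depend on $K$ or $\tau$.

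**Lemma 4.** *Let $G$ be a real $C^1$ function with $G(0)=S_1$ and $\beta:=\|(\dot G-GA)\sqrt\Pi\|_{\mathcal B}<\infty$. For any $V$ as in (18) and any $r>0$,*
$$
\mathcal E_{\rm lin}(r)\le\|G\sqrt{\Sigma_1+V}\|_\tau^2+\frac{\beta^2}{4r}. \tag{20}
$$

**Proof.** First suppose that $(\dot G-GA)\sqrt\Pi$ is the real part of the transform of a finitely supported measure of total variation $\beta'$. Singular value decomposition of the atoms writes this function as $\sum_jm_j\operatorname{Re}(e^{i\omega_jt}u_jv_j^*)$, with unit vectors $u_j,v_j$ and positive $m_j$ summing to $\beta'$. Also,
$$
\operatorname{Re}(e^{i\omega t}uv^*)=[\operatorname{Re}u\ \ \operatorname{Im}u]\,e^{\omega tJ}\,[\operatorname{Re}v\ \ \operatorname{Im}v]^T .
$$
Hence $\dot G-GA=N_1e^{t\Omega}N_2$, where $\Omega=\operatorname{diag}(\omega_jJ)$ and the real matrices $N_1,N_2$ satisfy $\|N_1\|_2^2=\|N_2\sqrt\Pi\|_2^2=\beta'$.

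Take a replica $\widetilde X$ with $[\widetilde X,\widetilde X^T]=-2i\Theta_1$, and pointer variables $z,y$ with $[z,y^T]=iI$. The pointers are omitted if $\beta'=0$. Put
$$
\Xi:=X-\widetilde X,\qquad H:=\tfrac12X^TKX-\tfrac12\widetilde X^TK\widetilde X+y^T(\Omega z+N_2\Xi),\qquad \zeta:=S_1\widetilde X-N_1z .
$$
Then $\eta=N_2^Ty$ and
$$
\dot y=\Omega y,\qquad\dot\Xi=A\Xi,\qquad\dot z=\Omega z+N_2\Xi .
$$
Together with (3), this is a block triangular system with imaginary spectrum, so the observer is admissible. Its error is
$$
E(t)=S_1\Xi+N_1z=G(t)\,\Xi(0)+N_1e^{t\Omega}z(0).
$$
Choose a zero-mean Gaussian state in which $(\widetilde X,z,y)$ has the real covariance matrix $\operatorname{diag}(V,\delta I,\frac1{4\delta}I)$. Then
$$
\mathcal E=\|G\sqrt{\Sigma_1+V}\|_\tau^2+\delta\beta',\qquad\mathcal D=\frac{\beta'}{4\delta}.
$$
The choice $\delta=\beta'/(4r)$ proves (20) with $\beta'$ in place of $\beta$.

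In general, push a representing measure forward to finite grids which become dense in $\mathbb R$. The total variation does not increase, and the real parts of the transforms converge pointwise and boundedly. The corresponding solutions with initial value $S_1$ converge pointwise to $G$ and have a common linear growth bound. They therefore converge in $\|\cdot\|_\tau$. Taking the infimum over representing measures completes the proof. ∎

**Lemma 5.** *For a linear observer and $t_0\ge0$, put $\mathcal E_{>t_0}:=\frac1\tau\int_{t_0}^\infty e^{-t/\tau}|E(t)|_\rho^2dt$. For $h\in C_c^\infty((0,\infty),\mathbb C^{p\times n})$, let $\|\hat h\|:=\sup_\omega\|\int e^{-i\omega t}h(t)dt\|_\infty$. Then*
$$
\Big|\int_0^\infty e^{-t/2\tau}\operatorname{Tr}\big(h(t)^*\Gamma(t)\sqrt\Pi\big)dt\Big|\le2e^{t_0/\tau}\|\hat h\|\sqrt{\mathcal E_{>t_0}\mathcal D}. \tag{21}
$$

**Proof.** Put $\mathsf e(t):=e^{-t/2\tau}E(t)\sqrt\rho$ and $\mathsf f(t):=e^{-t/2\tau}\sqrt\Pi\,\eta(t)\sqrt\rho$ for $t\ge t_0$, and extend both by zero. Their squared $L^2$ norms are $\tau\mathcal E_{>t_0}$ and at most $\tau\mathcal D$. With the inner product antilinear in its first argument, (11) gives
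$$
\langle\mathsf e,\bar h*\mathsf f\rangle-\langle h*\mathsf f,\mathsf e\rangle=i\tau e^{-t_0/\tau}\int_0^\infty e^{-t/2\tau}\operatorname{Tr}\big(h^*\Gamma\sqrt\Pi\big)dt .
$$
By Plancherel's theorem, convolution with $h$ or $\bar h$ has norm at most $\|\hat h\|$. This proves (21). ∎

**Theorem 2.** *Under (1), for every fixed $\tau>0$ and $\Pi\succ0$,*
$$
\lim_{r\to\infty}\tau^2r\,\mathcal E_{\rm lin}(r)^3=\frac{27}{16}\gamma^2 . \tag{22}
$$

**Proof.** Both directions use the identity
$$
\min_{x>0}\Big(\frac{\Phi}{\tau x}+\frac{\beta^2x^2}4\Big)=\Big(\frac{27\,\Phi^2\beta^2}{16\,\tau^2}\Big)^{1/3},\qquad\Phi,\beta>0. \tag{23}
$$

*Upper bound.* Fix $g$ as in (19) with $\beta:=\|\dot g\sqrt\Pi\|_{\mathcal B}<\infty$, and let $G(t):=e^{-t}g(\kappa t)$. As $\kappa\to\infty$, the function $G(t/\kappa)=e^{-t/\kappa}g(t)$ stays bounded in $L^2$. Its derivative has $L^2$ norm $O(\sqrt\kappa)$, since $\dot g$ is bounded. Hence $\|G\|_{\mathcal B}=O(\sqrt\kappa)$ and
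$$
\|(\dot G-GA)\sqrt\Pi\|_{\mathcal B}\le\kappa\beta+O(\sqrt\kappa).
$$
Apply Lemma 4 with $\kappa=xr^{1/3}$ and optimize over $V$ by (18). This gives
$$
\limsup_{r\to\infty}r^{1/3}\mathcal E_{\rm lin}(r)\le\frac{\Phi(g)}{\tau x}+\frac{\beta^2x^2}{4}.
$$
Minimization over $x$ and $g$ yields the upper bound in (22).

*Lower bound.* Write $\kappa=r^{1/3}$. Choose a sequence of linear observers with $\mathcal D\le r\to\infty$ and
$$
\kappa\mathcal E\to\vartheta:=\liminf_{r\to\infty}r^{1/3}\mathcal E_{\rm lin}(r)<\infty.
$$
Their orders are unrestricted. By (12), the functions $g_\kappa(t):=G(t/\kappa)$ satisfy
$$
\|\dot g_\kappa-g_\kappa A/\kappa\|_2\le Ce^{t/2\tau\kappa}\sqrt{\kappa\mathcal E}.
$$
Along a subsequence, they converge locally uniformly to a Lipschitz function $g$ with $g(0)=S_1$. Fix $T>0$ and split $\mathcal E$ at $t_0=T/\kappa$.

For the initial part, (9) gives
$$
\tau\kappa(\mathcal E-\mathcal E_{>t_0})\ge e^{-t_0/\tau}\int_0^T\Big(\operatorname{Tr}(g_\kappa\Sigma_1g_\kappa^T)+|F(t/\kappa)|_\rho^2\Big)dt .
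$$
The integral of the last term is the trace of the positive operator on $L^2([0,T],\mathbb C^p)$ with kernel $\mathbf E(F(t/\kappa)F(s/\kappa)^T)$. The imaginary part of this kernel is
$$
\Lambda\big((t-s)/\kappa\big)-g_\kappa(t)\Theta_1g_\kappa(s)^T .
$$
By (12) and $\mathcal E\to0$, it converges uniformly to $-g(t)\Theta_1g(s)^T$. Polar decomposition of the map $x\mapsto g(\cdot)x$ shows that the limit operator has trace norm $\|\sqrt{W_T}\Theta_1\sqrt{W_T}\|_1$, where $W_T:=\int_0^Tg^Tg\,dt$. The trace norm is lower semicontinuous, and so
$$
\liminf\kappa(\mathcal E-\mathcal E_{>t_0})\ge\Phi(g1_{[0,T]})/\tau .
$$
In particular, $\Phi(g1_{[0,T]})\le\tau\vartheta$ for all $T$. Since $\Sigma_1\succ0$, this implies $g\in L^2$.

For the remaining part, apply (21) to $h(\kappa\,\cdot)$ and change the variable of integration:
$$
\Big|\int_0^\infty e^{-t/2\tau\kappa}\operatorname{Tr}\big(h^*(\dot g_\kappa-g_\kappa A/\kappa)\sqrt\Pi\big)dt\Big|\le2e^{t_0/\tau}\|\hat h\|\sqrt{\kappa\mathcal E_{>t_0}} .
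$$
Let $\kappa\to\infty$, integrating by parts on the left, and then let $T\to\infty$. We obtain
$$
\Big|\int_0^\infty\operatorname{Tr}(h^*\dot g\sqrt\Pi)\,dt\Big|\le2\|\hat h\|\sqrt{\vartheta-\Phi(g)/\tau}.
$$
Thus the integral is a bounded antilinear functional of $\hat h\in C_0(\mathbb R,\mathbb C^{p\times n})$. By the Hahn–Banach and Riesz theorems, it equals $\int\operatorname{Tr}(\hat h^*d\mu)$ for a matrix measure $\mu$. The total variation of $\mu$ in the trace norm is at most $2\sqrt{\vartheta-\Phi(g)/\tau}$.

It follows that $\dot g(t)\sqrt\Pi=\int e^{i\omega t}\mu(d\omega)$ for almost all $t>0$. Therefore $g\in C^1$ and
$$
\vartheta\ge\Phi(g)/\tau+\tfrac14\|\dot g\sqrt\Pi\|_{\mathcal B}^2 .
$$
By (19) and (23), $\tau^2\vartheta^3\ge\frac{27}{16}\gamma^2$. ∎

## 6. Computation of the extremal constant

The scalar version of (19) is an inequality of Carlson type [20]. Its extremal function comes from the minimum-phase characteristic with a semi-infinite slope, familiar from Bode's work [21].

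**Lemma 6.** *Every real function $\phi\in C^1\cap L^2$ on $[0,\infty)$ satisfies*
$$
\|\phi\|_{L^2}^2\,\|\dot\phi\|_{\mathcal B}\ge\frac\pi9|\phi(0)|^3, \tag{24}
$$
*and equality holds for a function $\psi$ with $\psi(0)\ne0$.*

**Proof.** Outside the segment $[-i,i]$, define
$$
U(s):=\exp\Big(\frac1\pi\int_{-1}^1\frac{\ln|\omega|}{s-i\omega}\,d\omega\Big).
$$
Then $U(\bar s)=\overline{U(s)}$, $U(-s)=1/U(s)$, and $U(s)=1-\frac2{\pi s}+O(s^{-2})$ at infinity. In the right half-plane, $\ln|U|$ is the Poisson integral of $\ln\min(|\omega|,1)$. Comparison with the Poisson integrals for $\ln|s|$ and $\ln|1+s|$ gives
$$
\frac1{|1+s|}\le\Big|\frac{U(s)}s\Big|\le\min\Big(1,\frac{\sqrt2}{|1+s|}\Big),\qquad\operatorname{Re}s>0. \tag{25}
$$
Let $U_+$ and $U_-$ be the boundary values at $i\omega$ from the right and the left. For $0<|\omega|<1$, we have $|U_+|=|\omega|$ and $U_-=1/\overline{U_+}=U_+/\omega^2$.

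Put $\psi(t):=\frac1{2\pi i}\oint e^{st}(1-U(s))\,ds$, with the contour surrounding the segment. This function is real and smooth, and $\psi(0)=2/\pi$. Its Laplace transform $1-U$ belongs to the Hardy space $H^2$. The even extension of $\psi$ has the integrable Fourier transform $2\operatorname{Re}(1-U_+)$. Therefore
$$
\|\psi\|_{L^2}^2=\frac1{2\pi}\int(|U_+|^2-1)\,d\omega+\frac1\pi\int\operatorname{Re}(1-U_+)\,d\omega=-\frac2{3\pi}+\psi(0)=\frac4{3\pi}.
$$
By (25), $sU(s)$ is bounded near the segment on both sides. Shrinking the contour gives
$$
\dot\psi(t)=\frac1{2\pi}\int_{-1}^1e^{i\omega t}\,i\omega(U_--U_+)\,d\omega,\qquad|\omega(U_--U_+)|=1-\omega^2 .
$$
Hence $\|\dot\psi\|_{\mathcal B}\le\frac2{3\pi}$, and $\|\psi\|_{L^2}^2\|\dot\psi\|_{\mathcal B}\le\frac8{9\pi^2}=\frac\pi9\psi(0)^3$.

To prove (24), put $h(t):=1-\int_0^t\psi$. Its Laplace transform is $U(s)/s$, so $h\in L^2$ by (25). Assume $\phi(0)\ne0$ and $\beta:=\|\dot\phi\|_{\mathcal B}<\infty$. Then $\beta>0$, and (25) gives $|\int_0^\infty e^{-\epsilon t}h\dot\phi\,dt|\le\beta$ for every $\epsilon>0$. Integrating by parts and letting $\epsilon\to0$, we obtain
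$$
|\phi(0)|\le\beta+\|\psi\|_{L^2}\|\phi\|_{L^2}.
$$
Apply this to $\phi(xt)$ with $x=|\phi(0)|/(3\beta)$. The result is $\frac49\phi(0)^2\le\frac4{3\pi x}\|\phi\|_{L^2}^2$, which is (24). ∎

**Theorem 3.** *In addition to (1), suppose the target variables commute, $S_1\Theta_1S_1^T=0$, and $\Pi=\Sigma_1$. Then*
$$
\lim_{r\to\infty}\tau^2r\,\mathcal E_{\rm lin}(r)^3=\frac{\pi^2}{48}\Big(\operatorname{Tr}\big((S_1\Sigma_1S_1^T)^{3/4}\big)\Big)^4 . \tag{26}
$$

**Proof.** Take a singular value decomposition $S_1\sqrt{\Sigma_1}=\sum_j\sigma_ju_jv_j^T$. For $g$ as in (19), the functions $\phi_j:=u_j^Tg\sqrt{\Sigma_1}v_j$ satisfy
$$
\phi_j(0)=\sigma_j,\qquad\sum_j\|\phi_j\|_{L^2}^2\le\Phi(g),\qquad\sum_j\|\dot\phi_j\|_{\mathcal B}\le\|\dot g\sqrt\Pi\|_{\mathcal B}.
$$
The last inequality follows from $\sum_j|u_j^TNv_j|\le\|N\|_1$. Lemma 6 and the Cauchy–Schwarz inequality give $\gamma\ge\frac\pi9(\sum_j\sigma_j^{3/2})^2$.

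Equality holds for $g(t)=\psi(0)^{-1}\sum_j\psi(\sqrt{\sigma_j}\,t)u_ju_j^TS_1$. Indeed, the trace-norm term in (18) vanishes for this function, and both $\|\phi_j\|_{L^2}^2$ and $\|\dot\phi_j\|_{\mathcal B}$ are proportional to $\sigma_j^{3/2}$. Now (26) follows from Theorem 2. ∎

**Example 2.** Let both the position and the momentum of one mode be estimated. Take $\Theta_1=J/2$, $S_1=\Pi=I_2$, $\Sigma_1=\sigma I_2$ with $\sigma>\frac12$, and any $K\succ0$. Put $\phi:=\frac12\operatorname{Tr}g$. Minkowski's determinant inequality gives
$$
\Phi(g)=\sigma\operatorname{Tr}W+\sqrt{\det W}\ge\int_0^\infty\big(\sigma\|g\|_2^2+\det g\big)dt\ge(2\sigma+1)\|\phi\|_{L^2}^2 .
$$
Also, $\|\dot g\|_{\mathcal B}\ge2\|\dot\phi\|_{\mathcal B}$. All these inequalities are equalities for $g=\phi I_2$. Hence $\gamma=2\pi(2\sigma+1)/9$, and
$$
\mathcal E_{\rm lin}(r)\sim\Big(\frac{\pi^2(2\sigma+1)^2}{12\,\tau^2r}\Big)^{1/3}.
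$$
For the same plant, the next theorem gives $\mathcal E_{\rm all}(r)\sim\ln^2r/(4\tau^2r)$. ▲

## 7. Optimal rates for nonlinear observers

For a prescribed register, let $P_0$ be the orthogonal projection onto $\ker\widehat\Theta$, and put $\varsigma:=\|P_0S_1\sqrt\Pi\|_1$.

**Theorem 4.** *Suppose (1) holds, and fix $\tau>0$ and $\Pi\succ0$. The following statements hold as $r\to\infty$.*

*(a) For a register with $\det\widehat\Theta=0$, $\ \Delta_{\rm all}(r)\sim\dfrac{\varsigma^2\ln^2r}{16\,\tau^2r}$.*

*(b) For a register with $\det\widehat\Theta\ne0$, $\ \Delta_{\rm all}(r)\asymp r^{-1}$.*

*(c) For a free output, $\ \mathcal E_{\rm all}(r)\sim\dfrac{\|S_1\sqrt\Pi\|_1^2\ln^2r}{16\,\tau^2r}$.*

*The upper bounds in (a) and (b) are achieved with time-independent Hamiltonians and at most $2p+1$ auxiliary modes.*

**Proof.** Choose the orthonormal coordinates in $\ker\widehat\Theta$ so that the last $d$ rows of $S_1\sqrt\Pi$ are $s_kv_k^T$, with $s_k>0$ and orthonormal $v_k$. Then $\varsigma=\sum_ks_k$.

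*Lower bounds in (a) and (c).* The vector $Y:=\sqrt\Pi B^{-1}X$ satisfies $\dot Y=A'Y+\sqrt\Pi\eta$ for a constant matrix $A'$, and $[E,Y^T]=-iS_1\sqrt\Pi$. The functions $y_k:=|v_k^TY|_\rho$ are positive and absolutely continuous. By (4) and the triangle inequality,
$$
|E'_k|_\rho\,y_k\ge s_k/2,\qquad\sum_k\dot y_k^2\le|\dot Y|_\rho^2 .
$$
Fix $0<T\le1$. Variation of constants and (8) give
$$
\Big(\int_0^T|\dot Y|_\rho^2dt\Big)^{1/2}\le(1+CT)\sqrt{\tau r}+C,\qquad\int_0^T|E'|_\rho^2dt\le(1+CT)\tau\Delta .
$$
At some time $t_1\le T$, we have $|E'(t_1)|_\rho^2\le C\Delta/T$, and hence $y_k(t_1)\ge c\sqrt{T/\Delta}$ for all $k$. Consequently, for a constant $C_T$ depending also on $T$,
$$
\frac\varsigma4\ln\frac1\Delta-C_T\le\sum_k\frac{s_k}2\ln\frac{y_k(t_1)}{y_k(0)}\le\int_0^T\sum_k|E'_k|_\rho|\dot y_k|\,dt\le(1+CT)\,\tau\sqrt\Delta\,(\sqrt r+C).
$$
Only observers with $\Delta\le r^{-1}\ln^3r$ need be considered, and for them $\ln(1/\Delta)\ge(1-o(1))\ln r$. Letting $r\to\infty$ and then $T\to0$ proves the lower bound in (a). The same argument, applied to all entries of $E$ with $\mathcal E$ in place of $\Delta$, proves the lower bound in (c).

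*Lower bound in (b).* Differentiation of the Gaussian characteristic function gives
$$
\mathbf E(e^{iu^TX_0}X_0^T)=ie^{-u^T\Sigma_1u/2}\,u^T(\Sigma_1+i\Theta_1).
$$
The opposite order of factors changes the sign of $\Theta_1$. Trace-class operators are determined by their Weyl transforms, so
$$
\tfrac1{2i}(X_0^T\rho-\rho X_0^T)=\tfrac12(X_0^T\rho+\rho X_0^T)\,\Sigma_1^{-1}\Theta_1,
$$
a known property of Gaussian states [16]. Pair this identity with spectral truncations of the entries of $X(t)$ and $\zeta(t)$, and pass to the limit. It follows that
$$
\mathbf E(E(t)X_0^T)=G(t)(\Sigma_1+i\Theta_1)
$$
for a *real* matrix $G(t)$, even when the observer is nonlinear.

Thus $E(t)-G(t)X_0$ is orthogonal to $X_0$. Writing $a_1=w^TE$, we obtain $|a_1(t)|_\rho\ge c|w^TG(t)|$ from (1). Moreover,
$$
(G(t)-S_1)\Theta_1=\operatorname{Im}\mathbf E\big(E(t)(X_0-X(t))^T\big).
$$
By (3) and (4), this implies $\|G(t)-S_1\|_2\le C|E(t)|_\rho\sqrt{tr}$ for $t\le1\le r$. Hence, for almost every $t\le c/r$, either $|E(t)|_\rho^2\ge\|\widehat\Theta\|_1+1$ or $|a_1(t)|_\rho\ge c$. Integrating (8) gives $\Delta\ge c/r$.

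*Upper bounds.* Use Lemma 3 and the operators (17) with $\delta_k=s_k$. Give each $b_j$ a vacuum partner $b'_j$, and first allow the time-dependent Hamiltonian
$$
H'(t):=\begin{cases}\dfrac{\pi\kappa}2\displaystyle\sum_j\big(b_j^\dagger b'_j+b_j'^\dagger b_j\big),&0\le t<1/\kappa,\\[2mm]-\dfrac1{4t}\displaystyle\sum_k\big(E'_k\varpi_k+\varpi_kE'_k\big),&t\ge1/\kappa.\end{cases}
$$
The first stage exchanges each mode with its partner, so that $b_j(1/\kappa)\sqrt\rho=0$. It contributes $O(1/\kappa)$ to $\Delta$ and $O(\kappa)$ to $\|\partial_EH'\|_\tau^2$.

During the second stage, $\dot a_j=0$, $\dot E'=-E'/(2t)$ and $\dot\varpi=\varpi/(2t)$. Therefore
$$
|a_j|_\rho=0,\qquad|E'_k|_\rho^2=\frac{s_k}{2\kappa t},\qquad|\varpi_k|_\rho^2=\frac{\kappa t}{2s_k},\qquad|\sqrt\Pi S_1^T\partial_EH'|_\rho^2=\frac{\varsigma\kappa}{8t}.
$$
The right-hand side of (15) is $O(\sqrt\kappa)$. If $d=0$, these relations give $\Delta=O(1/\kappa)$ and $\mathcal D=O(\kappa)$, as required in (b). If $d\ge1$, they give
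$$
\Delta\sim\frac{\varsigma\ln\kappa}{2\tau\kappa},\qquad\mathcal D\sim\frac{\varsigma\kappa\ln\kappa}{8\tau}.
$$
Taking $\kappa=(1-\epsilon)8\tau r/(\varsigma\ln r)$, with arbitrarily small $\epsilon>0$, gives the bound in (a). For (c), use a register with $\Theta_*=-\Theta_1$ and $S_*=S_1$, so that $\widehat\Theta=0$.

It remains to remove the time dependence. Put $H'(t)=0$ for $t<0$, and let $\mathcal U(t,s)$ be the propagator of $H(t)=\frac12\chi^TK\chi+H'(t)$. Following [14], append one mode with position $q$ and use the unitary group
$$
\Psi(q)\mapsto\mathcal U(q,q-t)\Psi(q-t).
$$
Its generator $-i\partial_q+H(q)$ is time-independent and has the form (2).

Prepare the new mode in a smooth state supported in $[0,\delta]$. Then $\mathcal E$ and $\mathcal D$ are averages, over $q_0\in[0,\delta]$, of the costs for the shifted Hamiltonians $H(q_0+t)$. For fixed $\kappa$, their coefficients are bounded and converge almost everywhere as $q_0\to0$. Their flows have a common linear growth bound. By dominated convergence, both costs tend to the unshifted ones as $\delta\to0$. The number of auxiliary modes is $d+(\ell+d)+1\le2p+1$. ∎

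We now return to the penalized cost of [7].

**Corollary.** *Suppose (1) holds and a register is prescribed. For $\nu_1\le\nu\le\infty$ and all sufficiently small $\lambda>0$, the infimum of $\mathcal E+\lambda\mathcal D-\|\widehat\Theta\|_1$ has the following exact orders.*

| | linear observers of order at most $\nu$ | all observers |
|---|---|---|
| $\det\widehat\Theta\ne0$ | $\nu^{-1}+\lambda^{1/3}$ | $\lambda^{1/2}$ |
| $\det\widehat\Theta=0$ | $\nu^{-1}+\lambda^{1/4}$ | $\lambda^{1/2}\ln(1/\lambda)$ |

**Proof.** Take $r=\lambda^{-1/(1+\alpha)}$ in Theorem 1, $r=\lambda^{-1/2}$ in Theorem 4(b), and $r=\lambda^{-1/2}\ln(1/\lambda)$ in Theorem 4(a). This gives the upper bounds. For the lower bounds, either $\mathcal D\le r$ and the theorem applies, or $\lambda\mathcal D>\lambda r$. The bound $\Delta\ge c/\nu$ for linear observers holds in both cases. ∎

If $\widehat\Theta=0$, as it is for every scalar target, the ratio of the total optimal costs tends to infinity. This is a failure of linear optimality for a linear Gaussian plant and a quadratic criterion, comparable to Witsenhausen's [22].

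The cause here is different: the nonlinearity acts as a clock which reduces the coupling once the information has been acquired. That time-varying gains help during transients is familiar; see [23] for a quantum example. Theorems 1 and 4 show that they change the exponent of the trade-off. They also show that no other nonlinearity of the form (2) improves the rate or, in the singular case, its constant.

## 8. Conclusion

For plants satisfying (1) and a fixed horizon, we have determined the high-accuracy rates in the discounted direct coupling CQF problem. Linear observers approach the Heisenberg bound only with indefinite energy, growing order and growing back-action. The exponent is decided by the singularity of the error commutation matrix. With a free output, they obey a cubic law with an exact constant. Nonlinear observers with a bounded number of modes achieve strictly better rates, which are optimal among all observers of the form (2).

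The results do not give the optimum at a fixed penalty, or the leading constants in Theorems 1 and 4(b).

## References

[1] M.R. James, H.I. Nurdin, and I.R. Petersen, $H^\infty$ control of linear quantum stochastic systems, *IEEE Trans. Automat. Contr.*, vol. 53, 2008, pp. 1787–1803.

[2] H.I. Nurdin, M.R. James, and I.R. Petersen, Coherent quantum LQG control, *Automatica*, vol. 45, 2009, pp. 1837–1846.

[3] Z. Miao, M.R. James, and I.R. Petersen, Coherent observers for linear quantum stochastic systems, *Automatica*, vol. 71, 2016, pp. 264–271.

[4] I.R. Petersen, A direct coupling coherent quantum observer, arXiv:1408.0399, 2014.

[5] I.R. Petersen, A direct coupling coherent quantum observer for an oscillatory quantum plant, arXiv:1706.06248, 2017.

[6] I.G. Vladimirov and I.R. Petersen, Directly coupled observers for quantum harmonic oscillators with discounted mean square cost functionals and penalized back-action, arXiv:1602.06498, 2016.

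[7] I.G. Vladimirov and I.R. Petersen, Direct coupling coherent quantum observers with discounted mean square performance criteria and penalized back-action, arXiv:1809.00389, 2018.

[8] I.G. Vladimirov, Weyl variations and local sufficiency of linear observers in the mean square optimal coherent quantum filtering problem, arXiv:1506.07653, 2015.

[9] H. Kwakernaak and R. Sivan, The maximally achievable accuracy of linear optimal regulators and linear optimal filters, *IEEE Trans. Automat. Contr.*, vol. 17, 1972, pp. 79–86.

[10] V.B. Braginsky and F.Ya. Khalili, *Quantum Measurement*, Cambridge University Press, 1992.

[11] A. Nishizawa and Y. Chen, Universally valid error-disturbance relations in continuous measurements, arXiv:1506.00304, 2015.

[12] M. Afzelius, C. Simon, H. de Riedmatten, and N. Gisin, Multimode quantum memory based on atomic frequency combs, *Phys. Rev. A*, vol. 79, 2009, 052329.

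[13] M. Tsang and C.M. Caves, Evading quantum mechanics: engineering a classical subsystem within a quantum environment, *Phys. Rev. X*, vol. 2, 2012, 031016.

[14] J.S. Howland, Stationary scattering theory for time-dependent Hamiltonians, *Math. Ann.*, vol. 207, 1974, pp. 315–335.

[15] E. Arthurs and J.L. Kelly, On the simultaneous measurement of a pair of conjugate observables, *Bell Syst. Tech. J.*, vol. 44, 1965, pp. 725–729.

[16] A.S. Holevo, *Probabilistic and Statistical Aspects of Quantum Theory*, North-Holland, Amsterdam, 1982.

[17] M. Tsang, H.M. Wiseman, and C.M. Caves, Fundamental quantum limit to waveform estimation, *Phys. Rev. Lett.*, vol. 106, 2011, 090401.

[18] Ultimate limits for tracking stochastic signals with noisy quantum probes, arXiv:2612.37266, 2026.

[19] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, New York, 1995.

[20] S. Barza, J. Pečarić, and L.-E. Persson, Carlson type inequalities, *J. Inequal. Appl.*, vol. 2, 1998, pp. 121–135.

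[21] H.W. Bode, *Network Analysis and Feedback Amplifier Design*, Van Nostrand, New York, 1945.

[22] H.S. Witsenhausen, A counterexample in stochastic optimum control, *SIAM J. Control*, vol. 6, 1968, pp. 131–147.

[23] J.K. Stockton, J.M. Geremia, A.C. Doherty, and H. Mabuchi, Robust quantum parameter estimation: coherent magnetometry with feedback, arXiv:quant-ph/0309101, 2003.
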